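# PAC Learning with Bandit Feedback: One Logarithm Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider realizable multiclass PAC learning when the learner is told only whether each of its guesses is right. Hanneke, Meng, Moran and Shaeiri showed that the sample complexity of a non-trivial class is its bandit DS dimension divided by $\epsilon$, up to logarithmic factors, and asked whether these factors are needed.

We prove that, with $K$ labels, the worst-case overhead is at least a power of $\log K$ strictly larger than one. For all large $K$ and all $B\ge K^3$, we construct a class of bandit DS dimension at most $B$ that requires $B(\log K)^{12/11}/\epsilon$ samples, already at constant confidence. The bound applies to adaptive, randomized and improper learners.

The construction starts from a constant gap between learning cost and dimension. It multiplies this gap across scales by means of threshold secret sharing.

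## 1 Introduction

In multiclass PAC learning with bandit feedback, introduced by Daniely, Sabato, Ben-David and Shalev-Shwartz (2011), a learner sees independent unlabeled instances one at a time. It guesses one of $K$ labels for each instance and finds out only whether the guess was right. The true labels come from an unknown member of a known class $\mathcal H$. We write $\mathbf m_{\mathcal H}(\epsilon,\delta)$ for the number of rounds needed to produce a classifier of error at most $\epsilon$ with probability at least $1-\delta$.

Hanneke, Meng, Moran and Shaeiri (2026a) introduced the bandit DS dimension $\operatorname{BDS}(\mathcal H)$. For non-trivial classes and a small constant $\delta$, they proved
$$
\Omega\left(\frac{\operatorname{BDS}(\mathcal H)}{\epsilon}\right)\le \mathbf m_{\mathcal H}(\epsilon,\delta)\le O\left(\frac{\operatorname{BDS}(\mathcal H)\log^3K}{\epsilon}\right).
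$$
They asked whether the logarithms are necessary, and in particular whether $O((\operatorname{BDS}(\mathcal H)+\log(1/\delta))/\epsilon)$ samples always suffice.

Zhang, Yang and Wang (2026) reduced $\log^3K$ to $\log^2K$. They also refuted the proposed rate by showing that the confidence term can be $K\log(1/\delta)/\epsilon$. Their separation needs $\delta\to0$, so it leaves the coefficient of the dimension undetermined.

Both upper bounds halve a list of candidate labels about $\log K$ times. One might hope to pay $O(\operatorname{BDS}(\mathcal H)/\epsilon)$ samples for each halving, which suggests the following question.

> *At constant confidence, do $O(\operatorname{BDS}(\mathcal H)\log K/\epsilon)$ samples suffice for every class?*

### 1.1 Overview of the Main Results

The answer is no.

**Theorem 1.1.** *For every sufficiently large integer $K$ and every integer $B\ge K^3$, there is a finite non-trivial class $\mathcal H$ with $K$ labels and $\operatorname{BDS}(\mathcal H)\le B$ such that, for all $0<\epsilon,\delta\le1/2$,*
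$$
\mathbf m_{\mathcal H}(\epsilon,\delta)\ \ge\ \frac{B\,(\log K)^{12/11}}{\epsilon}.
$$

Thus logarithmic factors are unavoidable in the theorem of Hanneke et al., even when $\epsilon$ and $\delta$ are constants. Since $B$ can grow while $K$ stays fixed, the theorem excludes every general upper bound of the form
$$
O\big(\operatorname{BDS}(\mathcal H)(\log K)^{\gamma}/\epsilon\big)+f(K,\epsilon,\delta),\qquad \gamma<12/11,
$$
whatever the function $f$. Taking $B=K^3$ gives the lower bound $\Omega(B(\log B)^{12/11}/\epsilon)$ in terms of the dimension alone.

The result concerns the worst case over classes, as it must: some classes with many labels are learnable with $O(\operatorname{BDS}(\mathcal H)/\epsilon)$ samples (Zhang et al., 2026). We do not improve the upper bound, and we do not claim that $12/11$ is the optimal exponent.

### 1.2 Overview of the Techniques

This subsection is informal and ignores factors polynomial in $\log\log K$.

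**Locks.** A label consists of a *route* through a network and a bit string. The target chooses a route freely at every instance. The string is then a hash of secret keys placed along that route.

A *lock* of weight $a$ at bit position $p$ has a key of length $aU2^p$, where $U$ is a scale parameter. While this key is unknown, a guess whose route meets the lock succeeds with probability at most about $2^p/K$. Learning the key therefore takes about $aUK$ rounds.

Suppose a fraction $\nu_b$ of the routes have $b$ as their first unknown lock. Then the locks at one position contribute at most about $UK(\sum_b\sqrt{a_b\nu_b})^2$ to the dimension. We want a network of large total weight in which these contributions always have a small sum.

**A gap at one position.** Place $q$ equally likely locks in parallel, with weights $\alpha_i=(\sqrt i-\sqrt{i-1})^2$. Any $u$ of them stop a fraction $u/q$ of the arriving routes, and contribute at most $u/q$ in units of $UK$. Their total weight, however, is about $1+\frac14\ln q$. If we put $L$ such stages in series, the weights add up. The contributions still sum to at most one, because a route stops only once.

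**Multiplying the gap.** We now replace each lock by a copy of the whole network, and repeat. For the gaps to multiply, each copy should behave like a single lock: it should either contribute nothing or stop nearly all routes.

We enforce this by giving each route through a copy one share of that copy's keys. If $1/32$ of the routes get through, the shares determine all its locks. The learner can use the shares too, but with many stages in series it must open most of the weight before that many routes get through. Each level of recursion multiplies the label length by about $2^{15}$, and the ratio of cost to dimension by more than $2.58\cdot2^{15}$. This gives the exponent in Theorem 1.1.

**Negative feedback.** Almost all answers are negative, and together they carry real information. We control them by comparing the probability of a whole transcript with its probability under independent coin flips. We make this comparison for a fixed set of known keys, and handle adaptivity by a union bound over such sets.

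## 2 Related Work

**Multiclass and list learning.** The DS dimension is due to Daniely and Shalev-Shwartz (2014). Brukhim et al. (2022) proved that it characterizes multiclass learnability, and Charikar and Pabbaraju (2023) extended the characterization to lists. Building on the algebraic Sauer lemma of Hanneke et al. (2026b), Pabbaraju (2026) showed that the full-information sample complexity is $\Theta((\operatorname{DS}(\mathcal H)+\log(1/\delta))/\epsilon)$, with no factor depending on $K$.

**Bandit feedback.** The closest works are Hanneke et al. (2026a) and Zhang et al. (2026). From the former we take the definitions, and the use of a uniformly random element of a pseudo-box. The hard class of the latter has labels that pair an index with a hash value, as ours do. There the index is common to all instances, whereas ours varies freely. Hash families also underlie the online bandit lower bounds of Long (2020) and Geneson (2021). Hutton, Melrod and Shao (2026) extend the bandit DS dimension to general query feedback.

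**Tools.** We use the secret-sharing scheme of Shamir (1979). Secret sharing has appeared in other learning lower bounds, for example in Bairaktari et al. (2022). We also use the standard list decodability of random codes, and the heavy-point distribution of Ehrenfeucht et al. (1989).

## 3 Preliminaries

We write $\log$ for the binary logarithm and $[n]=\{1,\dots,n\}$. The instance space $\mathcal X$ and label space $\mathcal Y$ are finite, and $K=|\mathcal Y|$.

Fix a target $h\in\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a distribution $\mathcal D$ on $\mathcal X$. In each round the learner sees a fresh $x\sim\mathcal D$, guesses $y\in\mathcal Y$, and receives $\mathbf 1\{y=h(x)\}$. At the end it outputs any function $\hat h:\mathcal X\to\mathcal Y$.

**Definition 3.1 (Sample complexity).** The number $\mathbf m_{\mathcal H}(\epsilon,\delta)$ is the least number of rounds with which some randomized learner achieves the following for all $h$ and $\mathcal D$: with probability at least $1-\delta$, its output satisfies $\Pr_{x\sim\mathcal D}[\hat h(x)\ne h(x)]\le\epsilon$.

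**Definition 3.2 (Bandit DS dimension; Hanneke et al., 2026a).** Let $S\subseteq\mathcal X$. A nonempty set $W\subseteq\mathcal Y^S$ is a *pseudo-box* with positive integer multiplicities $(N_x)_{x\in S}$ if, for every $w\in W$ and $x\in S$, at least $N_x$ members of $W$ differ from $w$ exactly at $x$. The dimension $\operatorname{BDS}(\mathcal H)$ is the maximum of $\sum_xN_x$ over all pseudo-boxes $W\subseteq\mathcal H|_S$. The class is *non-trivial* if this maximum is attained with $|S|\ge2$.

**Fact 3.3 (Shamir, 1979).** Take a polynomial of degree less than $t$ over a finite field, with a prescribed constant term and with its other coefficients independent and uniform. Its values at any $t$ distinct nonzero points determine the constant term. Its values at fewer than $t$ distinct nonzero points are independent and uniform, whatever the constant term.

The two tail bounds we use are stated in Appendix B.

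## 4 Construction and Analysis

The class has two integer parameters, $D$ and $U$. Set
$$
q=2^{11},\qquad L=2^{15},\qquad M=2.67L,\qquad \Delta=200D,\qquad \Gamma=(32/31)^D.
$$
The number of labels $K_D$ will depend only on $D$, with $L^D\le\log K_D=O(DL^D)$. Throughout, $D$ exceeds a large absolute constant and $U\ge K_D$. All $o(1)$ terms refer to $D\to\infty$ and are uniform in $U$.

**Theorem 4.1 (Dimension upper bound).** *The class $\mathcal H_{D,U}$ of Section 4.1 is non-trivial, and $\operatorname{BDS}(\mathcal H_{D,U})\le512\,UK_D\Gamma$.*

**Theorem 4.2 (Sample complexity lower bound).** *For all $0<\epsilon,\delta\le1/2$,*
$$
\mathbf m_{\mathcal H_{D,U}}(\epsilon,\delta)\ge\frac{UK_DM^D}{2^{15}\Delta\,\epsilon}.
$$

*Proof of Theorem 1.1.* Let $D$ be maximal with $K_D\le K$, and put $U=\lfloor B/(512K_D\Gamma)\rfloor$. Then $U\ge K_D$, since $B\ge K_D^3$ and $512\Gamma\le K_D$. Add $K-K_D$ unused labels to $\mathcal H_{D,U}$. This changes neither the dimension nor the sample complexity.

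By Theorem 4.1 the dimension is at most $B$. Since $31M/32>2.58L$, Theorem 4.2 gives
$$
\mathbf m_{\mathcal H}(\epsilon,\delta)\ge\frac{B}{\epsilon}\cdot\frac{(2.58L)^D}{2^{25}\Delta}.
$$
On the other hand, $\log K<\log K_{D+1}=O(DL^D)$ and $L^{1/11}<2.574$. Hence $(\log K)^{12/11}=O(D^2(2.574L)^D)$, which is smaller than the last fraction once $D$ is large. ∎

From now on we write $K=K_D$.

### 4.1 The Class

**Weights.** For $i\in[q]$ let $\alpha_i=(\sqrt i-\sqrt{i-1})^2\in[2^{-13},1]$. Appendix A.1 verifies that
$$
\sum_{i\in I}\sqrt{\alpha_i}\le\sqrt{|I|}\quad\text{for all }I\subseteq[q],\qquad\qquad\sum_{i=1}^q\alpha_i\ge2.896.\tag{1}
$$

Take a complete rooted tree of height $D$ in which every internal vertex has $Lq$ children, indexed by $(j,i)\in[L]\times[q]$. We call $j$ the *stage* of the child. The root has weight $1$, and child $(j,i)$ of a vertex $v$ of weight $a_v$ has weight $\alpha_ia_v$. There are $\Lambda=2^{26D}$ leaves, each of weight between $2^{-13D}$ and $1$. A vertex counts as lying below itself.

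**Routes.** There is one route through a leaf, and it visits that leaf. A route through an internal vertex $v$ selects one child in each stage, together with a route through each selected child. It visits $v$ and every vertex that these subroutes visit. In a uniformly random route, the choices in different stages are independent.

The number of routes through a vertex of height $d$ satisfies $R_0=1$ and $R_d=(qR_{d-1})^L$. So $R_d$ is a power of two, and $L^d\le\log R_d\le12L^d$ for $d\ge1$. Let $\Omega$ be the set of routes through the root, and let $R=R_D$.

**Positions.** A vertex of height $d$ is assigned an interval of $k_d$ bit positions, where
$$
k_0=\Delta+1,\qquad k_d=Lk_{d-1}+\log R_d+1.
$$
The root receives $\{0,\dots,k_D-1\}$. The interval of an internal vertex consists of $L$ consecutive subintervals of length $k_{d-1}$, then $\log R_d$ padding positions, then one last position. All children of stage $j$ receive the $j$th subinterval. Vertices of the same height therefore have equal or disjoint intervals. By induction, $\log R\le k_D\le(\Delta+1+13D)L^D$.

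Put
$$
k=3k_D,\qquad \mathcal Y=\Omega\times\mathbb F_2^k,\qquad K=R2^k,\qquad n=U2^k,\qquad \mathcal X=\{0\}\cup[n],
$$
with the bits of $\mathbb F_2^k$ indexed from $0$. Then $nR=UK$ and $R^4\le K\le U$. Any quantity of size $2^{O(D)}$, such as $\Lambda$, $\Delta$ or $k$, is eventually smaller than every fixed positive power of $R$. We use this repeatedly.

**Checkpoints.** There are three kinds of checkpoint. Each checkpoint $c$ has a position $p(c)$, a key length $P_c$, and a set of positions on which it acts. Let $\eta=2^{-50D}$.

| Checkpoint | Position $p$ | Key length | Acts on |
|---|---|---|---|
| the *lock* of a leaf $b$ | first position of $b$ | $\lceil a_bU2^p\rceil$ | $p,\dots,p+\Delta-1$ |
| the *mask* of a leaf $b$ | last position of $b$ | $\eta^2U2^p$ | $p,\dots,k-1$ |
| a *share* $(v,\rho)$, for each vertex $v$ of height $d\ge1$ and each route $\rho$ through $v$ | last position of $v$ | $\eta U2^p/R_d$ | $p$ |

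We use $b$ for both a leaf and its lock, and call the $\Delta$ positions on which the lock acts its *window*. Let $V_c\subseteq\mathbb F_2^k$ be the set of vectors supported on the positions where $c$ acts.

A route *meets* the lock and the mask of each leaf it visits. For each internal vertex $v$ that it visits, it also meets the share $(v,\rho)$, where $\rho$ is its subroute through $v$. The checkpoints met by one route have distinct positions, and all checkpoints at one position are of the same kind.

The following estimates are checked in Appendix A.2.

**Lemma 4.3.**

1. *There are at most $3\sqrt U$ checkpoints, and every key length is an integer that is at least $\sqrt U$.*
2. *The sum of $P_c2^{-p(c)}$ over all masks and shares is at most $U$.*
3. *For every checkpoint $c$, the masks at positions before $p(c)$ have total key length at most $P_c/3$.*
4. *The total key length of the locks below an internal vertex $v$ is at most the key length of one share of $v$.*

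**Keys.** We draw keys $s=(s_c)_c$, with $s_c\in\{0,1\}^{P_c}$, as follows. Lock and mask keys are independent and uniform.

For an internal vertex $v$ of height $d$, work in the field of size $2^P>R_d$, where $P$ is the key length of its shares. Encode the lock keys below $v$ as one field element, which is possible by Lemma 4.3(4). Share this element by Fact 3.3 with threshold $R_d/32$, using fresh randomness and a fixed, distinct nonzero evaluation point for each route through $v$. The resulting values are the keys of the shares of $v$.

Call $s$ *admissible* if it can arise in this way.

**Hash tables.** A *slot* is a pair $\sigma=(x,\omega)\in[n]\times\Omega$. The next lemma is proved by a random choice in Appendix A.3.

**Lemma 4.4.** *For every checkpoint $c$ there are maps $T_c^t:[n]\times\Omega\to V_c$, indexed by keys $t\in\{0,1\}^{P_c}$, with two properties.*

*(T1) If a bit is prescribed at each of $2P_c$ distinct slots, then at most $U$ keys $t$ give $T_c^t(\sigma)$ the prescribed bit in position $p(c)$ at all these slots.*

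*(T2) For each slot $\sigma$, let $\psi_\sigma:V_c\to[0,1]$ take rational values with denominators at most $K$. Then, for uniform $t$ and uniform $z\in V_c$,*
$$
\mathbb E_t\prod_\sigma\psi_\sigma(T_c^t(\sigma))\le\prod_\sigma\mathbb E_z\psi_\sigma(z)+2^{-P_c/4}.
$$

Fix such tables, and define
$$
z_s(x,\omega)=\sum_{c\text{ met by }\omega}T_c^{s_c}(x,\omega)\in\mathbb F_2^k.
$$
For every admissible $s$ and every function $\pi:[n]\to\Omega$, the class $\mathcal H_{D,U}$ contains the hypothesis
$$
h_{s,\pi}(x)=\big(\pi(x),\,z_s(x,\pi(x))\big),\qquad x\in[n].
$$
All hypotheses give the instance $0$ the same fixed label.

Two consequences of the definition will be used often. First, the bits of $z_s(x,\omega)$ before position $p$ depend only on checkpoints that $\omega$ meets before $p$. Second, if $\omega$ meets $c$, then bit $p(c)$ depends only on $c$ and on the masks met earlier. When $c$ is a lock, the same holds for its whole window.

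### 4.2 Proof of Theorem 4.1

Consider a set of checkpoints, which we call *known*. It is *saturated* if, whenever at least $1/32$ of the shares of a vertex are known, all locks below that vertex are known. A route *stops* at the unknown checkpoint of smallest position that it meets, if there is one.

**Lemma 4.5.** *Fix a saturated set, and let $\nu_b$ be the fraction of routes in $\Omega$ that stop at the lock $b$. Then*
$$
\sum_p\Big(\sum_{b:\,p(b)=p}\sqrt{a_b\nu_b}\Big)^2\le\Gamma.
$$

*Proof.* For a leaf $b$ below $v$, let $\nu_b^v$ be the fraction of routes through $v$ that stop at the lock $b$. Define $g_v\in\mathbb R^k$ by
$$
g_v(p)=\sum_{b\text{ below }v,\ p(b)=p}\sqrt{(a_b/a_v)\,\nu_b^v}.
$$
We prove by induction that $\|g_v\|_2^2\le(32/31)^d$ when $v$ has height $d$. This is clear for leaves.

Call a vertex *active* if some lock below it is unknown. An inactive vertex has the zero vector. At least $31/32$ of the routes through an active vertex stop. Indeed, for a leaf the lock itself is unknown, and for an internal vertex fewer than $1/32$ of its shares are known.

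Let $v$ have height $d\ge1$. Let $u_j$ be the number of its active children in stage $j$. Let $o_j$ be the fraction of routes through $v$ that do not stop in the first $j-1$ stages. By independence of the stages,
$$
g_v=\sum_{j=1}^L\sqrt{\frac{o_j}{q}}\sum_{i=1}^q\sqrt{\alpha_i}\,g_{(j,i)},\qquad\qquad o_j-o_{j+1}\ge\frac{31}{32}\cdot\frac{o_ju_j}{q}.
$$
Different stages have disjoint supports. Applying the triangle inequality within each stage, followed by (1), gives
$$
\|g_v\|_2^2\le\Big(\frac{32}{31}\Big)^{d-1}\sum_j\frac{o_ju_j}{q}\le\Big(\frac{32}{31}\Big)^{d}\sum_j(o_j-o_{j+1})\le\Big(\frac{32}{31}\Big)^d.
$$
The claim is the case of the root. ∎

A *ranking* $f$ on a set $J\subseteq\mathcal X$ assigns a bijection $f_x:\mathcal Y\to[K]$ to each $x\in J$. The next lemma says that a small family of rankings cannot predict a pseudo-box well.

**Lemma 4.6.** *Let $w$ be uniform on a pseudo-box in $\mathcal Y^J$ with multiplicities $N_x$, and let $\mathcal F$ be a nonempty family of rankings. Then*
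$$
\mathbb E\min_{f\in\mathcal F}\sum_{x\in J}f_x(w_x)\ge\frac14\sum_{x\in J}N_x-K\ln|\mathcal F|.
$$

*Proof.* Fix $f$. Given all other coordinates, $w_x$ is uniform on more than $N_x$ labels, so its mean rank is at least $N_x/2$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-f_x(w_x)/K}$ is at most $e^{-N_x/(4K)}$. Removing one factor at a time yields
$$
\mathbb E\exp\Big(-\sum_xf_x(w_x)/K\Big)\le\exp\Big(-\sum_xN_x/(4K)\Big).
$$
Now sum over $f\in\mathcal F$ and apply Jensen's inequality. ∎

*Proof of Theorem 4.1.* Fixing $s$ and varying $\pi$ gives a pseudo-box of total multiplicity $n(R-1)>K-1$. A single instance gives at most $K-1$, so the class is non-trivial.

Let $W\subseteq\mathcal H_{D,U}|_S$ be any pseudo-box. Necessarily $S\subseteq[n]$. For each $w\in W$, fix admissible keys $s(w)$ that realize it. Draw $w$ uniformly from $W$, and independently draw a uniformly random subset $I\subseteq S$. We use $(I,w_I)$ to build a small family of rankings on $J=S\setminus I$.

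*Decoding.* Say that $x\in S$ meets $c$ if the route in $w_x$ does. Call $c$ *heavy* if at least $3P_c$ instances of $I$ meet it. Declare known all heavy checkpoints, and all locks below any vertex for which at least $1/32$ of the shares are heavy. This set is saturated and is determined by $(I,w_I)$.

Let $c$ be heavy. By Lemma 4.3(3), at most $P_c$ instances of $I$ meet a non-heavy mask before $p(c)$. So at least $2P_c$ instances of $I$ meet $c$ and meet only heavy masks before it. Given the keys of these masks, (T1) leaves at most $U$ possibilities for the key of $c$.

Apply this to the heavy checkpoints in order of position. The remaining known keys are then determined by Fact 3.3. Hence, given $(I,w_I)$, the restriction of $s(w)$ to the known checkpoints is one of at most $U^{3\sqrt U}\le e^U$ *candidates*.

*Ranking.* Fix a candidate and an instance $x\in J$. Call a label $(\omega,z)$ *plausible* if $z$ agrees with the bits computed from the candidate at all positions before $\omega$ stops. If $\omega$ does not stop, we require agreement at all positions.

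Rank first the plausible labels whose routes do not stop. Then rank the other plausible labels by decreasing stopping position. Among those that stop at locks in the same position, use increasing order of $\nu_b/a_b$. Rank implausible labels last, and break ties in a fixed way. Let $\mathcal F$ be the resulting family, with one ranking per candidate.

A route that stops at position $p$ has $2^{k-p}$ plausible labels. So a plausible label has rank at most $R$ if its route does not stop, and at most $K2^{-p(c)}$ if its route stops at $c$.

For a lock $b$ at position $p$ we need a finer bound. No checkpoint lies strictly between $p$ and $p+\Delta$. The rank is therefore at most
$$
K2^{-p}\Big(2^{-\Delta}+\sum_{\substack{p(b')=p\\ \nu_{b'}/a_{b'}\le\nu_b/a_b}}\nu_{b'}\Big)\le K2^{-p}\Big(2^{-\Delta}+\sqrt{\frac{\nu_b}{a_b}}\sum_{p(b')=p}\sqrt{a_{b'}\nu_{b'}}\Big).\tag{2}
$$

*Summing the ranks.* Condition on $w$. If more than $12P_c$ instances of $S$ meet $c$, Hoeffding's inequality shows that $c$ fails to be heavy with probability at most $e^{-P_c}$. So, except with probability $3\sqrt Ue^{-\sqrt U}$, every unknown checkpoint $c$ is met by at most $12P_c$ instances.

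For the true candidate, every $w_x$ is plausible. Use Lemma 4.3(2) for masks and shares. For locks, use (2), Lemma 4.5 and $P_b\le2a_bU2^{p(b)}$. Outside the exceptional event, the ranks sum to at most
$$
nR+12UK+24UK\big(\Lambda2^{-\Delta}+\Gamma\big)\le61UK\Gamma.
$$
The sum never exceeds $nK\le U^3$, so its expectation is at most $62UK\Gamma$.

Finally, given $(I,w_I)$, the vector $w_J$ is uniform on a pseudo-box with multiplicities $(N_x)_{x\in J}$. Applying Lemma 4.6 and averaging over $(I,w_I)$ gives
$$
\frac18\sum_{x\in S}N_x-KU\le62UK\Gamma.
$$
Thus $\sum_xN_x\le512UK\Gamma$. ∎

### 4.3 Proof of Theorem 4.2

Let $C$ be a set of leaves. A route is *open* for $C$ if it visits only leaves in $C$. Call $C$ *closed* if, for every vertex $v$, either all leaves below $v$ lie in $C$ or fewer than $1/32$ of the routes through $v$ are open. Call $C$ *proper* if it omits some leaf.

We first show that the shares cannot make up for too much missing weight.

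**Lemma 4.7.** *Every set $A$ of leaves with $\sum_{b\in A}a_b<M^D$ is contained in a proper closed set.*

*Proof.* Call a vertex $v$ of height $d$ *rich* if the leaves of $A$ below it have total weight at least $a_vM^d$. Let $C$ consist of all leaves below rich vertices. Then $A\subseteq C$, and the root is not rich.

An internal vertex that is not rich has more than $3.6q$ children that are not rich. Otherwise, by (1), the coefficients $\alpha_i$ of its rich children would sum to at least $2.896L-3.6q\ge M$, and the vertex would be rich.

We claim that if $v$ lies below no rich vertex, then fewer than $1/32$ of the routes through $v$ are open. For a leaf, no route is open. For an internal vertex, let $u_j$ count its children in stage $j$ that are not rich. The claim holds for these children by induction, so the open fraction is at most
$$
\prod_{j=1}^L\Big(1-\frac{31}{32}\cdot\frac{u_j}{q}\Big)\le e^{-3.6\cdot31/32}<\frac1{32}.
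$$
Hence $C$ is closed. Applying the claim to the root shows that $C$ is proper. ∎

Next we assign a budget to each leaf. Put
$$
r_b=\Big\lfloor\frac{P_b}{16\Delta}\Big\rfloor,\qquad t_b=\frac{r_bK2^{-p(b)}}{16},\qquad r=\min_br_b,\qquad n_*=U2^{k_D},\qquad Z=R\Lambda n_*.
$$
Since $P_b/(32\Delta)\le r_b\le U2^{k_D-\Delta}$, we have
$$
t_b\ge\frac{a_bUK}{512\Delta},\qquad r\ge\frac{2^{-13D}U}{32\Delta},\qquad\sum_br_b\le n_*.\tag{3}
$$

A *schedule* is a finite sequence in $[n]$ in which every set of $n_*$ instances accounts for at most $Z$ terms. For the next two lemmas, fix a schedule and a deterministic strategy that makes an adaptive guess at each of its terms. The target is $h_{s,\pi}$, where $s$ is drawn as in Section 4.1 and $\pi$ is independent and uniform.

Fix a proper closed set $C$. A route in $\Omega$ that is not open is *blocked* at the first leaf outside $C$ that it visits. An instance $x$ is *blocked* if $\pi(x)$ is. A round with instance $x$ and guess $(\omega,z)$ is *charged to $b$* if all of the following hold:

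- $x$ is blocked and has not yet been guessed correctly;
- this guess has not been made at $x$ before;
- $\omega$ is blocked at $b$;
- $z$ agrees with $z_s(x,\omega)$ before position $p(b)$.

Such a round is a *near hit* if $z$ also agrees with $z_s(x,\omega)$ on the window of $b$. It is a *hit* if the guess is correct.

The *$C$-run* is the interaction, cut off as soon as some leaf $b$ has $t_b$ charged rounds or $r_b$ hits. These notions serve only the analysis, and the strategy does not depend on $C$.

**Lemma 4.8.** *With probability at least $1-2^{-\sqrt U}$, every leaf $b\notin C$ has fewer than $r_b$ hits and fewer than $t_b/2$ near hits in the $C$-run.*

*Proof.* Let $R'\ge R/2$ be the number of blocked routes, and put $\theta_b=2^{p(b)-k}/R'$. By (3),
$$
\frac{r_b}{16}\le t_b\theta_b\le\frac{r_b}8,\qquad\qquad Z\theta_b\le2\Lambda U2^{-k_D}\le\frac r{64}.\tag{4}
$$
In particular, $Z\le t_b/4$.

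*Step 1: conditioning.* Throughout the proof we condition on:

- the lock and mask keys of the leaves in $C$;
- the keys of all shares $(v,\rho)$ with $\rho$ open;
- the set of unblocked instances, together with their routes.

Since $C$ is closed, at each vertex either the shared secret is already fixed or the number of exposed shares is below the threshold. By Fact 3.3, the lock and mask keys outside $C$ remain independent and uniform. These mask keys are moreover independent of the entire collection of lock and share keys. The routes of the blocked instances are independent and uniform among the $R'$ blocked routes, and they are independent of all keys.

The conditioning determines the labels of the unblocked instances. It also determines $z_s(x,\omega)$ before $p(b)$ whenever $\omega$ is blocked at $b$. Hence the earlier answers determine whether a round is charged, and to which leaf. They also determine the answer in every uncharged round.

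We can therefore define a reference process in which each round charged to $b$ is answered by an independent coin with success probability $\theta_b$. Let $Q$ be the distribution of its transcript, cut off by the same rule.

*Step 2: the probability of a transcript.* Fix a transcript $\tau$ of the $C$-run. Call a charged round *retained* if its instance is never hit in $\tau$. Let $n_b^+$ and $n_b^-$ be the numbers of hits and retained rounds charged to $b$.

By (3), at most $n_*$ instances are hit. So at most $Z$ charged rounds are not retained. Using (4) and $1-\theta\ge4^{-\theta}$ for $\theta\le1/2$, we obtain
$$
\prod_{b\notin C}\theta_b^{n_b^+}(1-\theta_b)^{n_b^-}\le2^{r/32}Q(\tau).\tag{5}
$$

For a slot $\sigma=(x,\omega)$, let $F_\sigma$ be the set of strings $z$ such that $(\omega,z)$ is guessed at $x$ in a retained round. Given $s$, the probability that all retained guesses at a blocked instance $x$ are wrong is
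$$
1-\frac1{R'}\sum_\omega\mathbf 1\{z_s(x,\omega)\in F_{(x,\omega)}\}\le\prod_\omega\Big(1-\frac{\mathbf 1\{z_s(x,\omega)\in F_{(x,\omega)}\}}{R'}\Big).
$$
The hits occur at distinct instances, none of which has a retained round. Therefore $\Pr[\tau\mid s]\le\prod_{b\notin C}\Psi_b$, where
$$
\Psi_b=\prod_{\text{hits }(\sigma,z)\text{ of }b}\frac{\mathbf 1\{z_s(\sigma)=z\}}{R'}\ \prod_{\sigma\text{ blocked at }b}\Big(1-\frac{\mathbf 1\{z_s(\sigma)\in F_\sigma\}}{R'}\Big).
$$
Here a slot is blocked at $b$ if its route is.

*Step 3: averaging over masks.* Let $\sigma$ be blocked at $b$. Under our conditioning, the bits of $z_s(\sigma)$ on the window of $b$ depend only on the lock key $s_b$. Let $e_\sigma(s_b)$ count the strings in $F_\sigma$ that agree with these bits. Define
$$
\chi_b(s_b)=\mathbf 1\{\text{every hit of }b\text{ agrees with }z_s\text{ on the window}\}\prod_{\sigma\text{ blocked at }b}\big(1-2^\Delta\theta_b\,e_\sigma(s_b)\big).
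$$

Fix all keys except the mask key of $b$, and apply (T2) to $(R')^{n_b^+}\Psi_b$. The mask acts on all $k-p(b)-\Delta$ positions after the window. Its key length is $2^{100D}U2^{p(b)}\ge4(kn_b^++P_b)$. Hence the mean of $\Psi_b$ over this key is at most
$$
(2^\Delta\theta_b)^{n_b^+}\big(\chi_b(s_b)+2^{-P_b}\big).\tag{6}
$$
This bound depends on no key other than $s_b$. In particular, it does not depend on the unexposed shares.

For $b'\ne b$, the factor $\Psi_{b'}$ can involve the mask of $b\notin C$ only if $p(b')<p(b)$. We may thus average over the masks in increasing order of position, replacing each $\Psi_b$ by (6) in turn.

*Step 4: averaging over locks.* Put $\beta_b=2^{-\Delta n_b^+}(1-\theta_b)^{n_b^-}$. Since $n_b^+\le r_b$ and $n_b^-\le t_b$, (4) gives
$$
\beta_b\ge2^{-\Delta r_b}4^{-r_b/8}\ge2^{-P_b/8}.
$$
Apply (T2) to the lock $b$, and use $1-\theta_b|F_\sigma|\le(1-\theta_b)^{|F_\sigma|}$. This gives
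$$
\mathbb E\big[\chi_b+2^{-P_b}\big]\le\beta_b+2^{-P_b/4}+2^{-P_b}\le2\beta_b.\tag{7}
$$
The lock keys are independent, so (5), (6) and (7) imply
$$
\Pr[\tau]\le2^{\Lambda+r/32}Q(\tau).\tag{8}
$$

Let $E_b$ be the event that at least $t_b/2$ rounds of $\tau$ charged to $b$ are near hits. For fixed $\tau$, this event depends only on $s_b$. On $E_b$, at least $t_b/2-Z\ge t_b/4$ retained rounds are near hits, so
$$
\chi_b\le\exp(-2^\Delta\theta_bt_b/4)\le\exp(-2^\Delta r_b/64)\le2^{-P_b}.
$$
It follows that $\mathbb E[(\chi_b+2^{-P_b})\mathbf 1_{E_b}]\le2^{1-P_b}\le2\beta_b2^{-r}$. Using this in place of (7) for the leaf $b$ gives
$$
\Pr[\tau\text{ and }E_b]\le2^{-r}\,2^{\Lambda+r/32}Q(\tau).\tag{9}
$$

*Step 5: summing over transcripts.* Under $Q$, the number of hits of $b$ is dominated by a binomial variable of mean $t_b\theta_b\le r_b/8$. It reaches $r_b$ with probability at most $2^{-r}$.

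Sum (8) over the transcripts in which this happens for some leaf, and sum (9) over all transcripts and leaves. By (3), the total failure probability is at most
$$
2\Lambda\cdot2^{\Lambda+r/32-r}\le2^{-\sqrt U}.\qquad∎
$$

We now let $C$ vary. Put $m_0=UKM^D/(1024\Delta)$.

**Lemma 4.9.** *If the schedule has length at most $m_0$, then with probability $1-o(1)$ fewer than $n/2$ instances are ever guessed correctly.*

*Proof.* There are at most $2^\Lambda$ proper closed sets. For each of them, the instances are unblocked independently with probability less than $1/32$. So with probability $1-o(1)$, every proper closed set both satisfies the conclusion of Lemma 4.8 and has fewer than $n/4$ unblocked instances. Assume this event holds.

Say that a round with instance $x$ and guess $(\omega,z)$ is *spent on $b$* if $\omega$ visits $b$ and the first disagreement between $z$ and $z_s(x,\omega)$ lies in the window of $b$. This notion does not involve $C$, and each round is spent on at most one leaf.

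Let $A$ be the set of leaves $b$ on which more than $t_b/2$ rounds are spent. By (3) and the length of the schedule, $\sum_{b\in A}a_b<M^D$. Lemma 4.7 gives a proper closed set $C\supseteq A$.

Suppose that some $b\notin C$ has $t_b$ charged rounds in the $C$-run. More than half of them are not near hits, and these rounds are spent on $b$. Then $b\in A$, a contradiction. No leaf has $r_b$ hits either, so the $C$-run is the entire interaction.

The first correct guess at a blocked instance is always a hit. Hence fewer than $n/4+\sum_br_b\le n/4+n_*<n/2$ instances are ever guessed correctly. ∎

*Proof of Theorem 4.2.* Let $\mathcal D$ put mass $1-2\epsilon$ on the instance $0$ and spread the remaining mass uniformly over $[n]$. Draw the target as above. Consider a learner that uses at most $m_0/(32\epsilon)$ rounds.

Delete the occurrences of $0$ from its sample, since the answers there are known in advance. Then append one pass through $[n]$, during which the guesses are the values of the learner's output $\hat h$. We check that, with probability $1-o(1)$, the resulting sequence is a schedule of length at most $m_0$.

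The number of sampled instances in $[n]$ has mean at most $m_0/16$. It exceeds $m_0/2$ with probability at most $2^{-m_0/2}$. The appended pass adds $n\le m_0/2$ terms.

A fixed set of $n_*$ instances is sampled at most $m_0n_*/(16n)\le Z/16$ times in expectation, because $m_0\le nR\Lambda$. It is sampled more than $Z/2$ times with probability at most $2^{-Z/2}$. There are at most $(e2^k)^{n_*}\le2^{Z/4}$ such sets, and the appended pass adds $n_*\le Z/2$ occurrences to each.

Now fix such a sequence and the learner's internal randomness. Both are independent of the target. By Lemma 4.9, with probability $1-o(1)$ the output $\hat h$ is wrong on more than half of $[n]$, so its error exceeds $\epsilon$.

By averaging, some fixed target makes the learner fail with probability greater than $1/2$. Hence $\mathbf m_{\mathcal H_{D,U}}(\epsilon,\delta)>m_0/(32\epsilon)$, as claimed. ∎

## 5 Conclusion and Future Directions

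At constant confidence, the sample complexity of bandit PAC learning can exceed $\operatorname{BDS}(\mathcal H)/\epsilon$ by a factor of $(\log K)^{12/11}$. The logarithmic gap in the characterization of Hanneke et al. (2026a) is therefore inherent in the dimension, and no algorithm can reduce it to a single logarithm.

Together with the upper bound of Zhang et al. (2026), this places the worst-case exponent in $[12/11,2]$. We leave its exact value open. Another question is whether a different combinatorial parameter determines the sample complexity up to constant factors.

## References

- K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112, 2022.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- M. Charikar and C. Pabbaraju. A characterization of list learnability. STOC, 2023.
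- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. COLT, 2011.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82, 1989.
- J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. arXiv:2101.06891, 2021.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026a.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026b.
- C. Hutton, A. Melrod and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science* 808, 2020.
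- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.
- G. Zhang, Z. Yang and X. Wang. Bandit multiclass PAC learning: structural baselines and a confidence direct sum. arXiv:2609.29694, 2026.

## A Deferred Proofs

### A.1 Proof of (1)

The numbers $\sqrt{\alpha_i}=\sqrt i-\sqrt{i-1}$ are decreasing, and the first $u$ of them sum to $\sqrt u$. This proves the first inequality.

For $i\ge2$ we have $\alpha_i=\tanh y_i$, where $y_i=\frac14\ln\frac i{i-1}\le\frac1{4(i-1)}$. Since $\tanh y\ge y-y^3/3$ for $y\ge0$,
$$
\sum_{i=1}^q\alpha_i\ge1+\frac{\ln q}4-\frac1{192}\sum_{j\ge1}j^{-3}\ge0.99+\frac{11\ln2}4>2.896.\qquad∎
$$

### A.2 Proof of Lemma 4.3

Recall that $2^{-\Delta}=\eta^4$ and $\Lambda\eta=2^{-24D}$. There are fewer than $\Lambda$ internal vertices.

1. The number of checkpoints is at most $2\Lambda+\Lambda R\le3R^2\le3\sqrt U$. A lock has key length at least $2^{-13D}U\ge\sqrt U$. A mask has position at least $\Delta$, and a share at height $d$ has position at least $\Delta+\log R_d$. Their key lengths are therefore positive integer multiples of $U$.

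2. Each mask contributes $\eta^2U$, and the shares of one vertex together contribute $\eta U$. The total is at most $2\Lambda\eta U\le U$.

3. The masks at positions at most $p'$ have total key length at most $\Lambda\eta^2U2^{p'}$. To cover all masks before $c$, take $p'=p(c)$ if $c$ is a lock, and $p'=p(c)-\Delta$ if $c$ is a mask. If $c$ is a share at height $d$, the padding allows $p'=p(c)-\log R_d$. The resulting ratios to $P_c$ are at most $2^{13D}\Lambda\eta^2$, $\Lambda\eta^4$ and $\Lambda\eta$, respectively. Each is less than $1/3$.

4. Let $v$ have height $d$ and last position $p$. Every lock below $v$ has position at most $p-\log R_d-\Delta$. Their total key length is thus at most $\Lambda\eta^4U2^p/R_d\le\eta U2^p/R_d$. ∎

### A.3 Proof of Lemma 4.4

Fix $c$ and write $P=P_c\ge\sqrt U$. Choose all values $T_c^t(\sigma)$ independently and uniformly from $V_c$. There are $nR=UK\le U^2$ slots.

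For (T1), a given key matches a given prescription with probability $2^{-2P}$. So at least $U$ keys match it with probability at most $2^{PU}2^{-2PU}=2^{-PU}$. There are at most $(2U^2)^{2P}\le U^{6P}$ prescriptions. Hence (T1) fails with probability at most $(U^62^{-U})^P=o(1)$.

For (T2), there are at most $K^2$ permitted values, and hence at most $(K^2)^{K\cdot UK}\le e^{U^4}$ families $(\psi_\sigma)$. For a fixed family, the left side of (T2) is an average of $2^P$ independent variables in $[0,1]$, each with mean $\prod_\sigma\mathbb E_z\psi_\sigma(z)$. By Hoeffding's inequality and a union bound, (T2) fails with probability at most $\exp(U^4-2\cdot2^{P/2})=o(1)$.

Some choice of tables therefore has both properties. ∎

## B Concentration Inequalities

**Hoeffding's inequality.** If $X$ is the average of $N$ independent random variables in $[0,1]$, then for every $t>0$ each of the events $X\ge\mathbb EX+t$ and $X\le\mathbb EX-t$ has probability at most $e^{-2Nt^2}$.

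**Chernoff bound.** If $X$ is a sum of independent Bernoulli variables and $t\ge6\,\mathbb EX$, then $\Pr[X\ge t]\le2^{-t}$.
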